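# A short proof of the Cantor-Kantorovich recursion for labeled Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cantor-Kantorovich metric compares two labeled Markov chains over a common finite alphabet by transporting their distributions on words of growing length. Its theory rests on a recursion of Banse, Romao, Abate and Jungers between two consecutive lengths. We give a short, self-contained proof of this recursion. Once its terms are rearranged, both sides are the value of the same transport problem, in which the Cantor distance is bounded from below by a constant. The only property of optimal couplings that we need is that common mass can be left in place. Convergence, the pseudometric axioms and the approximation bound follow, the last with half of the original constant.

## I. Introduction

Labeled Markov chains are common finite models of dynamical systems, and choosing between two such models requires a way to measure how much they differ. The *Cantor-Kantorovich metric* was introduced for this purpose in [1], [2], where it guides the refinement of data-driven abstractions. It is the limit, as $k$ grows, of the optimal transport cost between the distributions of the first $k$ labels, with the Cantor distance as ground cost.

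The main theorem of [2] expresses the cost at length $k+1$ in terms of the cost at length $k$. It yields the existence of the limit, an error bound, and an algorithm that avoids linear programming. Its proof combines two exchange lemmata, a lower bound, and a greedy construction of a coupling that attains the bound. The metric was later written as a discounted sum of total variation distances in [3].

Shorter routes are available, because the recursion also follows from the known *closed formula for transport on a tree* [4]–[7]. Evans and Matsen [5] obtain this formula by duality. Kloeckner [6, Lemma 3.1] embeds an ultrametric space in a tree and uses cyclical monotonicity to find the mass crossing each edge. Mathey-Prevot and Valette [7] give one proof through Lipschitz-free spaces and one through an algorithm. For assignments between two sets of equal size, Kriege, Giscard and Wilson [8, Section 4] decompose the objective over the tree, bound each term, and attain all the bounds by a bottom-up matching. The corresponding object in probability is the maximal agreement coupling [9]. All of these arguments treat every depth of the tree at once. The briefest that we know are those of [6] and [8].

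**Contributions.** We prove the recursion of [2] in full, without solving the transport problem at any length. The idea is to raise the Cantor distance to $2^{-k}$ wherever it is smaller. On words of length $k$ or $k+1$, this changes only the diagonal, so its effect on the optimal cost is explicit. The new cost also ignores the $(k+1)$-th letter, so the two modified problems have the same value. That equality is the recursion.

The proof uses no tree, no duality, no decomposition over depths and no induction. Its one lemma, which we prove, is a form of the classical fact that common mass need not move (see [10, Corollary 1.16]). The rerouting step in its proof is also the one used for [2, Lemma 2]. What is new, to our knowledge, is that the recursion is the difference of two instances of this fact.

**Outline.** Section II fixes the definitions. Section III proves the recursion and derives the properties of the metric. Section IV concludes.

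**Notations.** The alphabet $A$ is finite, and $A^0$ consists of the empty word. For words $x,y$, we write $\ell(x,y)$ for the length of their longest common prefix. We set $\delta(x,y)=1$ if $x=y$, and $\delta(x,y)=0$ otherwise.

## II. Preliminaries

### A. Labeled Markov chains

A *labeled Markov chain* $\Gamma=(S,A,\tau,\mu,l)$ has a finite state set $S$, a stochastic matrix $\tau$, an initial distribution $\mu$ and a labeling $l:S\to A$. Its first $k$ labels have the distribution

$$
p^k(a_1\dots a_k)=\sum_{s_1\in l^{-1}(a_1)}\cdots\sum_{s_k\in l^{-1}(a_k)}\mu_{s_1}\tau_{s_1,s_2}\cdots\tau_{s_{k-1},s_k},
$$

and $p^0$ gives mass one to the empty word. Since $\tau$ is stochastic,

$$
\sum_{a\in A}p^{k+1}(wa)=p^k(w)\qquad\text{for all } k\ge 0,\ w\in A^k. \tag{1}
$$

No other property of these distributions is used in the proofs.

### B. The Cantor-Kantorovich metric

**Definition 1 (Kantorovich cost).** Let $p,q$ be probability distributions on a finite set $X$. A *coupling* of $p$ and $q$ is a non-negative matrix $\pi$ on $X\times X$ with row sums $p$ and column sums $q$. For $\mathsf E:X\times X\to\mathbb R$, let

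$$
\mathsf K_{\mathsf E}(p,q)=\min_{\pi}\sum_{x,y\in X}\mathsf E(x,y)\,\pi(x,y),
$$

where the minimum is over all couplings. □

**Definition 2 (Cantor distance).** For words $x,y$ of equal length, $\mathsf C(x,y)=2^{-\ell(x,y)}$ if $x\ne y$, and $\mathsf C(x,x)=0$. □

A prefix shared by $x$ and $z$, and also by $z$ and $y$, is shared by $x$ and $y$. Hence

$$
\ell(x,y)\ge\min\{\ell(x,z),\ell(z,y)\}. \tag{2}
$$

From now on, $\Gamma_1$ and $\Gamma_2$ are two labeled Markov chains over $A$, with distributions $p_1^k$ and $p_2^k$. We abbreviate

$$
\mathsf K^k=\mathsf K_{\mathsf C}(p_1^k,p_2^k),\qquad r^k(w)=\min\{p_1^k(w),p_2^k(w)\},\qquad S_k=\sum_{w\in A^k}r^k(w).
$$

In particular, $\mathsf K^0=0$ and $S_0=1$.

**Definition 3 (Cantor-Kantorovich metric [2]).** $\mathsf{CK}(\Gamma_1,\Gamma_2)=\lim_{k\to\infty}\mathsf K^k$. □

## III. A short proof of the recursion

We first prove Theorem 1, which is [2, Theorem 1] with the case $k=0$ included. We then deduce Theorem 2, which contains [2, Theorem 2].

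### A. The recursion

The following lemma computes the effect of lowering a cost on the diagonal.

**Lemma 1.** *Let $p,q$ be probability distributions on a finite set $X$, and let $\mathsf E:X\times X\to\mathbb R$ satisfy*

$$
\mathsf E(x,y)+\mathsf E(z,z)\le \mathsf E(x,z)+\mathsf E(z,y)\qquad\text{for all }x,y,z\in X. \tag{3}
$$

*Then, for every $t\ge0$,*

$$
\mathsf K_{\mathsf E-t\delta}(p,q)=\mathsf K_{\mathsf E}(p,q)-t\sum_{z\in X}\min\{p(z),q(z)\}.
$$

*Proof.* Every coupling satisfies $\pi(z,z)\le\min\{p(z),q(z)\}$, so it suffices to find an $\mathsf E$-optimal coupling with equality for all $z$. The $\mathsf E$-optimal couplings form a non-empty compact set. Take one, $\pi$, with the largest trace.

If $\pi(z,z)<\min\{p(z),q(z)\}$, then there are $x\neq z$ and $y\ne z$ with $\varepsilon=\min\{\pi(x,z),\pi(z,y)\}>0$. Subtract $\varepsilon$ from $\pi(x,z)$ and $\pi(z,y)$, and add it to $\pi(x,y)$ and $\pi(z,z)$. The result is a coupling, it is still optimal by (3), and its trace is larger. This is a contradiction. ∎

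**Theorem 1.** *For any two labeled Markov chains over $A$ and any $k\ge0$,*

$$
\mathsf K^{k+1}=\mathsf K^k+2^{-k}\sum_{w\in A^k}\Big(r^k(w)-\sum_{a\in A}r^{k+1}(wa)\Big).
$$

*Proof.* The claim can be written as

$$
\mathsf K^{k+1}+2^{-k}S_{k+1}=\mathsf K^k+2^{-k}S_k. \tag{4}
$$

For $n\in\{k,k+1\}$ and $x,y\in A^n$, let

$$
\mathsf E(x,y)=2^{-\min\{\ell(x,y),\,k\}}.
$$

Distinct words in $A^n$ have $\ell(x,y)\le k$, so $\mathsf C=\mathsf E-2^{-k}\delta$. Moreover, (3) holds: of its two right-hand terms, the larger is at least $\mathsf E(x,y)$ by (2), and the smaller is at least $2^{-k}=\mathsf E(z,z)$. Lemma 1 therefore gives

$$
\mathsf K^n+2^{-k}S_n=\mathsf K_{\mathsf E}(p_1^n,p_2^n),\qquad n\in\{k,k+1\}.
$$

The right-hand side is the same for both values of $n$, because $\mathsf E$ depends only on the first $k$ letters. Indeed, by (1), deleting the last letters turns a coupling at length $k+1$ into a coupling at length $k$ with the same $\mathsf E$-cost. Every coupling $\pi$ at length $k$ arises in this way, namely from

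$$
\pi'(xa,yb)=\pi(x,y)\,\frac{p_1^{k+1}(xa)}{p_1^k(x)}\,\frac{p_2^{k+1}(yb)}{p_2^k(y)},
$$

read as $0$ when $\pi(x,y)=0$. This proves (4). ∎

**Remark 1.** The arguments of [6] and [8] are also brief, and the saving over them lies in what has to be established more than in the number of lines. In the present setting, they show that one coupling gives mass $r^{|w|}(w)$ to the pairs with common prefix $w$, simultaneously for all $w$. They then sum the cost over all depths. The proof above needs this only for complete words, that is, on the diagonal. The rest of the coupling is never examined, since its cost cancels. □

**Remark 2.** For this reason, the proof also applies to metrics that have no tree structure. Let $\mathsf D$ be any pseudometric on $A^k$, evaluated on longer words through their first $k$ letters, and let $t\geq0$. The cost $\mathsf E=\mathsf D+t$ satisfies (3). The same proof then shows that, for the ground cost $\mathsf D+t(1-\delta)$, passing from length $k$ to length $k+1$ increases the Kantorovich cost by exactly $t(S_k-S_{k+1})$. For example, $\mathsf D$ may be the Hamming distance. □

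### B. Convergence and approximation

The series in the next theorem appears in [3, Theorem 1], where the Cantor distance has base $|A|$ instead of $2$. The upper bound in (6) is half of the bound $2^{1-k}S_k$ of [2, Theorem 2].

**Theorem 2.** *For any two labeled Markov chains over $A$, the limit in Definition 3 exists, and*

$$
\mathsf{CK}(\Gamma_1,\Gamma_2)=\sum_{i\ge1}2^{-i}\cdot\tfrac12\,\|p_1^i-p_2^i\|_1. \tag{5}
$$

*Thus $\mathsf{CK}$ is non-negative and symmetric, satisfies the triangle inequality, and vanishes exactly when $p_1^i=p_2^i$ for all $i$. Moreover, for every $k\ge0$,*

$$
0\le \mathsf{CK}(\Gamma_1,\Gamma_2)-\mathsf K^k\le 2^{-k}S_k. \tag{6}
$$

*Proof.* By (4), the quantity $\mathsf K^k+2^{-k}S_k$ decreases by $2^{-(k+1)}S_{k+1}$ from $k$ to $k+1$. It equals $1$ at $k=0$, so

$$
\mathsf K^k=1-\sum_{i=1}^k2^{-i}S_i-2^{-k}S_k .
$$

Since $0\le S_i\le1$, this converges to $\sum_{i\ge1}2^{-i}(1-S_i)$. The identity $\min\{u,v\}=\frac12(u+v-|u-v|)$ gives $1-S_i=\frac12\|p_1^i-p_2^i\|_1$. This proves (5), and the stated properties of $\mathsf{CK}$ follow term by term from those of the norm.

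By (1), $\sum_{a\in A} r^{i+1}(wa)\le r^i(w)$, so the sequence $(S_i)$ is non-increasing. Therefore

$$
\mathsf{CK}(\Gamma_1,\Gamma_2)-\mathsf K^k=\sum_{i>k}2^{-i}(S_k-S_i)
$$

lies between $0$ and $2^{-k}S_k$. ∎

**Remark 3.** When $|A|\ge2$, the constant in (6) cannot be improved. Take letters $a\neq b$. Let $\Gamma_1$ emit $a$ forever, and let $\Gamma_2$ emit $a$ exactly $k$ times and then $b$ forever. Then $\mathsf K^k=0$, $S_k=1$ and $\mathsf{CK}(\Gamma_1,\Gamma_2)=2^{-k}$. □

## IV. Conclusions

The two sides of the Cantor-Kantorovich recursion (4) are the optimal cost of one transport problem, evaluated on words of length $k$ and on words of length $k+1$. Seeing this takes a single rerouting step, and the convergence, the pseudometric axioms and a sharp error bound then follow by summation. The argument relies on (1) alone, so it holds for any two stochastic processes with values in a finite alphabet.

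## References

[1] A. Banse, L. Romao, A. Abate, and R. M. Jungers, "Data-driven abstractions via adaptive refinements and a Kantorovich metric [extended version]," arXiv:2303.17618, 2023.

[2] A. Banse, L. Romao, A. Abate, and R. M. Jungers, "Data-driven memory-dependent abstractions of dynamical systems via a Cantor-Kantorovich metric," *IEEE Transactions on Automatic Control*, 2025. Statement numbers refer to arXiv:2405.08353, 2024.

[3] A. Banse, A. Abate, and R. M. Jungers, "Comparing labeled Markov chains: A Cantor-Kantorovich approach," arXiv:2511.18103, 2025.

[4] M. S. Charikar, "Similarity estimation techniques from rounding algorithms," in *Proc. 34th ACM Symposium on Theory of Computing*, pp. 380–388, 2002.

[5] S. N. Evans and F. A. Matsen, "The phylogenetic Kantorovich-Rubinstein metric for environmental sequence samples," *Journal of the Royal Statistical Society, Series B*, vol. 74, no. 3, pp. 569–592, 2012.

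[6] B. R. Kloeckner, "A geometric study of Wasserstein spaces: ultrametrics," *Mathematika*, vol. 61, pp. 162–178, 2015.

[7] M. Mathey-Prevot and A. Valette, "Wasserstein distance and metric trees," *L'Enseignement Mathématique*, vol. 69, no. 3/4, pp. 315–333, 2023.

[8] N. M. Kriege, P.-L. Giscard, and R. C. Wilson, "On valid optimal assignment kernels and applications to graph classification," in *Advances in Neural Information Processing Systems*, 2016. arXiv:1606.01141.

[9] F. Völlering, "On maximal agreement couplings," arXiv:1608.01511, 2016.

[10] C. Villani, *Topics in Optimal Transportation*, Graduate Studies in Mathematics, vol. 58. American Mathematical Society, 2003.
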